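# Consensus and mismatch variables do not suffice for scalable convex reformulation of non-sparse inequality constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*— Non-sparse constraints in network optimization are usually made local by adding consensus variables, on which all agents agree, or constraint-mismatch variables, which sum to zero. We show that, for linear inequalities, every convex way of combining these two devices can be far from optimal. For each $\tau\in(0,1)$ and all large $n$, there are $n$ inequalities on $n$ agents, with two variables each, that have an exact convex reformulation with $O(\tau^{-4})$ variables per link on every connected graph. Yet every exact convex reformulation by consensus and mismatch variables needs $n^{1-\tau}$ of them. For scalar agents with box constraints, we obtain a gap of $O(\log^4 n)$ against $\Omega(n)$, and the lower bound survives a constant relative error. The lower bounds also apply to monotone schemes that communicate by averaging. Finally, for any $m$ inequalities with normalized data and any connected graph, we give a convex inner formulation with $O((\kappa+\varepsilon^{-2}\log^3 n)\log 2m)$ variables per link. It retains every feasible point at which at most $\kappa$ constraints have slack below $\varepsilon n$.**

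## I. Introduction

A convex program can be handed to a distributed solver once each of its constraints involves only one agent and its neighbors. Cherukuri and Cortés [1] give two ways of reaching this form when $m$ dense linear constraints couple $n$ scalar agents. One uses $n$ consensus variables per agent and the other uses $m$ constraint-mismatch variables per agent. Both are exact, preserve convexity, work on every connected graph, and apply to inequalities as well as equalities. Neither scales when $m$ is comparable to $n$, which leads [1] to give up exactness. This leaves a basic question. If a constraint has a small convex reformulation on every network, does it have a small one made of consensus and mismatch variables? For linear equalities on scalar agents the answer is yes. We prove that for linear inequalities it is no.

*Literature review*

Methods for coupled inequalities [2] and optimal first-order methods for coupled equalities [3] exchange vectors with one entry per constraint. Mixed formulations add a consensus variable [4], and aggregative optimization [5] also couples the agents through network-wide sums. The liftings in [6] give each coupling constraint its own partial sums and are nearly optimal within that class. Constraints consensus [7] exchanges only selected constraints, but it is a combinatorial procedure and does not produce a convex reformulation. Random projections [8] reduce the number of constraints at the price of an error.

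Some results suggest that sums should be enough. Under the finite-memory model of [9], the functions that anonymous agents can compute essentially reduce to averages. In demand theory, low-rank cross effects are equivalent to the presence of a few aggregators [10]. Communication lower bounds in the tradition of [11] rest on the rank of a matrix of derivatives at a point. Such local information cannot detect our gap, because near any point of our examples at most one coupling constraint matters.

Our proofs use several known ideas. The lower bound starts from dual certificates, as in the theory of extended formulations [12], and counts sign patterns of low-rank matrices, as in [13]. The constructions use hierarchical merging [14], dual certificates from compressed sensing [15], the vanishing polynomials behind neighborly polytopes [16], and superimposed codes [17]. Our scalar examples are cubes with corners cut off, related to those in [18].

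*Statement of contributions*

Our main result, Theorem 5.2, separates general local formulations from those built on consensus and mismatch variables. With two variables per agent, the first kind needs a constant number of variables per link on every connected graph, while the second needs $n^{1-\tau}$. With scalar agents, the numbers are $O(\log^4 n)$ and $\Omega(n)$. In the scalar example, the reformulations of [1] are therefore optimal up to a constant within their class, and much larger than necessary on every network.

The lower bound allows arbitrary convex local sets, unlimited private variables, a central coordinator, and approximation error. It also covers schemes with monotone steady-state relations, such as the usual primal-dual dynamics.

The small formulations let groups of agents pool their decisions before reporting to the network. We also turn this idea into a construction for arbitrary linear inequalities with normalized data (Theorem 4.1). Its size is governed by the number of nearly active constraints and grows only logarithmically with $m$. It preserves the exact optimizer whenever few constraints are nearly active there.

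All bounds count shared variables. We make no claim about conditioning or iteration counts. The separating instances are random, and the results about them hold for large $n$.

*Organization*

Section II collects notation and known tools. Section III defines the two kinds of formulation. Section IV constructs the small formulations. Section V proves the lower bounds and the separation. Section VI concludes, and the Appendix contains four supporting lemmas.

## II. Preliminaries

*A. Notation*

We write $[n]=\{1,\dots,n\}$ and use $\|\cdot\|$ for the Euclidean norm. The $k$-th component of a vector $v$ is $v(k)$, the all-ones vector is $\mathbf 1$, and vector inequalities are componentwise. The $k$-th row of a matrix $A$ is $[A]_k$. The letter $C$ denotes absolute constants.

*B. Graph theory*

Graphs are undirected and connected, with vertex set $[n]$ and $n\ge2$. We fix a rooted spanning tree and use only its edges.

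**Lemma 2.1:** *(Grouping tokens):* Let tokens be placed on the vertices and let $g\ge2$ be an integer. The tokens can be moved so that each edge is crossed by at most $g-1$ of them and they end up in groups of exactly $g$, each at a single vertex, except for fewer than $g$ tokens left at the root.

*Proof:* Process the vertices from the leaves to the root. Each vertex forms as many groups as it can from the tokens it holds or has received, and passes the rest to its parent. ■

*C. Known tools*

**(F1)** (Carl and Pajor [19].) Let $M$ be a matrix with $m$ rows, each of norm at most $R$, and let $\theta\in(0,1]$. There is a subspace $V\subset\mathbb R^m$ of dimension at most $C\theta^{-2}\log 2m$ such that $\|M^\top\lambda\|\le\theta R\|\lambda\|_1$ for all $\lambda\perp V$.

**(F2)** (Sign patterns [20, Theorem 6.2.1].) If $N\ge v\ge2$, then $N$ real polynomials of degree at most two in $v$ variables realize at most $(100N/v)^v$ sign patterns in $\{-,0,+\}^N$.

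**(F3)** (Hoeffding's inequality.) A sum of $N$ independent variables with values in $[-1,1]$ falls at least $t$ below its mean with probability at most $e^{-t^2/(2N)}$.

## III. Problem statement

Agent $i$ has a decision variable $x_i$ in a convex set $X_i\subset\mathbb R^d$ and a private convex cost $f_i$. The network problem is

$$
\text{minimize}\ \sum_{i=1}^n f_i(x_i)\quad\text{subject to}\quad Ax=\sum_{i=1}^nA_ix_i\le b,\quad x_i\in X_i\ \ \forall i, \tag{1}
$$

where $b\in\mathbb R^m$. Let $\mathcal F$ be its feasible set and let $a_{ki}^\top$ be the $k$-th row of $A_i$. We assume that the data are *normalized*: each $X_i$ lies in the unit ball and $\|a_{ki}\|\le1$. For bounded $X_i$ this can be arranged by scaling. For $B\subset[n]$ we write $A_Bx_B=\sum_{i\in B}A_ix_i$.

A *local formulation* on a graph has a vector $y_{ij}=y_{ji}$ for each edge. It requires each $(x_i,\{y_{ij}\}_j)$ to lie in a convex set of agent $i$. It *represents* the set of $x$ for which suitable edge vectors exist, and it is *exact* if this set is $\mathcal F$. Its *width* is the largest dimension of an edge vector. Private auxiliary variables are allowed, since projection preserves convexity. Assigning each $y_{ij}$ to one endpoint makes all constraints local in the sense of [1].

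A *consensus–mismatch formulation* with $p$ consensus and $q$ mismatch variables represents the set of $x$ for which there are $z\in\mathbb R^p$ and $s_0,\dots,s_n\in\mathbb R^q$ with

$$
(z,s_0)\in K_0,\qquad (x_i,z,s_i)\in K_i\ \ \forall i\in[n],\qquad \sum_{i=0}^ns_i=0. \tag{2}
$$

The sets $K_0,\dots,K_n$ are convex and may depend on all the constraint data. The index $0$ stands for an optional coordinator, whose role any agent can take. Passing $z$ and partial sums of the $s_i$ along a spanning tree turns (2) into a local formulation of width $p+q$ on every connected graph. The range of a connected graph's Laplacian consists of the vectors with zero sum, so the two reformulations in [1] are the cases $(p,q)=(nd,0)$ and $(0,m)$.

Our objective is to compare the least $p+q$ with the width needed on the least favorable connected graph. For equalities the two coincide.

**Remark 3.1:** *(Equalities):* Consider scalar agents and constraints $Ax=b$, where $A$ has full row rank and some solution is interior to the box $\prod_iX_i$. For $T\subset[n]$, the solutions restricted to $T^c$ can be parametrized by $p=|T^c|+\operatorname{rank}A_T-m$ consensus variables. The remaining equations then need $q=\operatorname{rank}A_T$ mismatch variables. By the matroid union theorem [21, Chapter 42],

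$$
\min_T\big(|T^c|+2\operatorname{rank}A_T\big)-m=\max|B_2\setminus B_1|,
$$

where $B_1,B_2$ range over column bases of $A$.

Now take a path that lists $B_1$ first, and any exact local formulation on it. Two solutions with the same vector $y$ on the link leaving $B_1$ can be spliced there, so $y$ determines $A_{B_1}x_{B_1}$. This dependence has a convex graph and is therefore affine. Its image has dimension $\operatorname{rank}A_{B_1^c}\ge|B_2\setminus B_1|$, which bounds the width from below. •

The next example indicates what inequalities add.

**Example 3.2:** *(Security-constrained economic dispatch):* In a linearized network model, each pair of a transmission line and a contingency gives a dense inequality on the generator outputs. There are many such inequalities, but often few are close to their limits at a given dispatch. The critical ones depend on the private costs, so they are not known in advance. The constraint-mismatch reformulation reserves a variable for every inequality. •

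## IV. Exact formulation with few shared variables

Here we give two constructions. In both, groups of agents bound their contributions to all $m$ constraints by vectors from low-dimensional subspaces.

*A. Reformulation for few nearly active constraints*

Let $\mathcal F_{\kappa,\varepsilon}$ be the set of $x\in\mathcal F$ at which at most $\kappa$ components of $b-Ax$ are smaller than $\varepsilon n$.

**Theorem 4.1:** *(Few nearly active constraints):* Consider (1) with normalized data, an integer $\kappa\ge1$, and $\varepsilon\in(0,1]$. Every connected graph carries a local formulation of width at most

$$
C\big(\kappa+\varepsilon^{-2}\log^3n\big)\log 2m
$$

that represents a set $\mathcal F'$ with $\mathcal F_{\kappa,\varepsilon}\subset\mathcal F'\subset\mathcal F$. Apart from $x_i\in X_i$, its constraints are linear. In particular, it is exact if $\mathcal F_{\kappa,\varepsilon}=\mathcal F$. If some optimizer of (1) lies in $\mathcal F_{\kappa,\varepsilon}$, then every minimizer over $\mathcal F'$ solves (1).

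*Proof:* Let $L=\lceil\log_2n\rceil$ and $\delta=\varepsilon/(12(L+1))$. We build clusters at levels $0,\dots,L$. At level zero they are the singletons, each hosted by its agent. To pass to the next level, place a token at the host of each cluster and apply Lemma 2.1 with $g=2$. Each pair forms a parent cluster, hosted where its tokens meet. An unpaired cluster becomes the only child of a parent hosted at the root. Each level partitions $[n]$, and level $L$ has a single cluster, called the top.

By Lemma A.1(i), each cluster $B$ has a subspace $V_B\subset\mathbb R^m$ of dimension at most $C\delta^{-2}\log 2m$ that approximates every $A_Bx_B$ within $\delta|B|$ in the sup norm. Let $W$ be the span of $\mathbf 1$ and the subspace in Lemma A.1(ii). The host of $B$ holds variables $v_B\in V_B$ and $c_B\in W$. Besides $x_i\in X_i$, we impose

$$
\begin{aligned}
v_B+c_B&\ge A_ix_i&&\text{for }B=\{i\}\text{ at level zero},\\
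v_B+c_B&\ge \textstyle\sum_{B'\text{ child of }B}v_{B'}&&\text{for the other clusters},\\
v_{\rm top}+\textstyle\sum_Bc_B&\le b.
\end{aligned}\tag{3}
$$

The coordinates of $v_{B'}$ are copied along the route of its token, so an edge carries at most one such vector per level. The sum of the $c_B$ is accumulated along the tree, at a cost of $\dim W$ variables per edge. This gives the stated width. Adding all the inequalities in (3) yields $Ax\le b$, so $\mathcal F'\subset\mathcal F$.

Now let $x\in\mathcal F_{\kappa,\varepsilon}$, and let $I$ be the set of rows with slack below $\varepsilon n$. Choose $v_B\in V_B$ with $\|v_B-A_Bx_B\|_\infty\le\delta|B|$. Let $\xi_B$ be the right-hand side of the constraint of $B$ minus $v_B$. Then

$$
\|\xi_B\|_\infty\le h_B:=2\delta|B|,\qquad v_{\rm top}+\sum_B\xi_B=Ax.
$$

By Lemma A.1(ii), some $w_B\in W$ equals $\xi_B-3h_B\mathbf 1$ on $I$ and is at most $2h_B$ in absolute value outside $I$. Set $c_B=3h_B\mathbf 1+w_B$. Then $c_B=\xi_B$ on $I$, and $h_B\le c_B(k)\le5h_B$ for $k\notin I$. Hence $c_B\ge\xi_B$, which is the constraint of $B$. Finally,

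$$
v_{\rm top}+\sum_Bc_B=Ax+\sum_B(c_B-\xi_B).
$$

The last sum vanishes on $I$. Outside $I$ it is at most $6\sum_Bh_B=12\delta n(L+1)=\varepsilon n$, which the slack absorbs. Thus $x\in\mathcal F'$. The remaining claims follow from the two inclusions. ■

The formulation does not depend on $I$, so the critical constraints need not be identified beforehand. A term linear in $\kappa$ is unavoidable. Indeed, $k$ generic equalities on $n\ge2k$ scalar agents amount to $2k$ inequalities, and they require width $k$ on some path by Remark 3.1.

*B. Reformulation of constant width*

We now define the instances used for the separation. Let $Q\ge2$ be even and $0<\rho\le n/8$. For $u\in\mathbb Z_Q$ put $e_u=(\cos(2\pi u/Q),\sin(2\pi u/Q))$, and let $X$ be the convex hull of these vectors. Draw independent uniform *labels* $\ell_{ki}\in\mathbb Z_Q$ for $k,i\in[n]$. The *random instance with parameters $(n,Q,\rho)$* is (1) with

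$$
m=n,\qquad X_i=X,\qquad a_{ki}=e_{\ell_{ki}},\qquad b=(n-\rho)\mathbf 1. \tag{4}
$$

For $Q=2$ the agents are scalar, $X=[-1,1]$, and $A$ is a matrix of signs.

By (F3), with probability at least $1-n^2e^{-n/128}$,

$$
|\langle[A]_j,[A]_k\rangle|\le n/8\qquad\text{for all }j\ne k. \tag{5}
$$

In that case $\|[A]_j+[A]_k\|\le\frac32\sqrt n$ for $j\neq k$. Since $\|x\|\le\sqrt n$ on $X^n$, at most one component of $Ax$ exceeds $3n/4$. Therefore

$$
\text{at each }x\in X^n\text{, at most one component of }b-Ax\text{ is below }n/8. \tag{6}
$$

Theorem 4.1 already gives an exact formulation of width $O(\log^4n)$. For suitable parameters the logarithms can be removed.

**Proposition 4.2:** *(Constant width on every graph):* Fix $\alpha\in(0,1/20]$, and let $Q=2\lceil n^\alpha/2\rceil$ and $\rho=n^{1-9\alpha}$. With probability tending to one as $n\to\infty$, the instance (4) has, on every connected graph, an exact local formulation of width at most $C\alpha^{-4}$ with linear constraints.

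*Proof:* Let $g=\lceil3/\alpha\rceil+1$. The probability that some $g$ rows have identical labels on some $g$ agents is at most $n^{2g}Q^{-g(g-1)}\le n^{-g}$. Assume that this does not happen. This event does not involve the graph.

Apply Lemma 2.1 with one token per agent. We obtain $M=\lfloor n/g\rfloor$ full groups of size $g$ and one smaller group, possibly empty. Copy each $x_i$ along the route of its token to the host of its group. This uses at most $2(g-1)$ variables per edge. For a group $B$ define

$$
d_B(k)=\sum_{i\in B}\big(1-\langle a_{ki},x_i\rangle\big),\qquad d(k)=\sum_Bd_B(k).
$$

All summands are nonnegative, and $Ax\le b$ is equivalent to $d\ge\rho\mathbf 1$.

Apply Lemma A.2 with $t=3g$. It provides a subspace $V\subset\mathbb R^n$ of dimension $O(\alpha^{-4})$, a number $\Delta$, and vectors $N_I\in V$ for $|I|\le3g$. Each $N_I$ vanishes on $I$ and takes values in $[\Delta,1]$ elsewhere. The formulation is

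$$
x_i\in X\ \ \forall i,\qquad s_B\in V,\ \ s_B\le d_B\ \ \forall B,\qquad\sum_Bs_B\ge\rho\mathbf 1. \tag{7}
$$

Accumulating the sum along the tree gives width at most $2(g-1)+\dim V$. Clearly (7) implies $x\in\mathcal F$.

Conversely, let $x\in\mathcal F$ and $\gamma=2/Q^2$. For each full group put $I_B=\{k:d_B(k)<\gamma\}$. If $\ell_{ki}\ne\ell_{ji}$, then

$$
\big(1-\langle a_{ki},x_i\rangle\big)+\big(1-\langle a_{ji},x_i\rangle\big)\ge2-2\cos(\pi/Q)\ge2\gamma.
$$

So all rows in $I_B$ have identical labels on $B$, and $|I_B|<g$. Let $H$ be the set of rows that lie in $I_B$ for more than $M/2$ full groups. Counting incidences gives $|H|<2g$.

For $k\in H$ define

$$
\psi_k=\frac{N_{H\setminus\{k\}}}{N_{H\setminus\{k\}}(k)}-\Delta^{-2}N_H\in V.
$$

This vector equals one at $k$ and zero on the rest of $H$. Outside $H$, its first term lies in $[0,\Delta^{-1}]$ and $\Delta^{-2}N_H$ lies in $[\Delta^{-1},\Delta^{-2}]$. Hence $-\Delta^{-2}\le\psi_k\le0$ there. Set

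$$
s_B=\gamma N_{I_B\cup H}+\sum_{k\in H}\frac{\rho\,d_B(k)}{d(k)}\,\psi_k,
$$

omitting the first term for the smaller group.

If $j\in H$, then $s_B(j)=\rho\,d_B(j)/d(j)\le d_B(j)$ and $\sum_Bs_B(j)=\rho$.

Suppose $j\notin H$. If $B$ is the smaller group or $j\in I_B$, then $s_B(j)\le0\le d_B(j)$. Otherwise $s_B(j)\le\gamma\le d_B(j)$. At least $M/2$ full groups have $j\notin I_B$, so

$$
\sum_Bs_B(j)\ge\tfrac12\gamma\Delta M-|H|\rho\Delta^{-2}.
$$

This is at least $\rho$ provided $\gamma\Delta^3M\ge4g\rho$. By Lemma A.2, $\gamma\Delta^3M$ is at least $n^{1-8\alpha}$ times a positive constant depending only on $\alpha$. Since $\rho=n^{1-9\alpha}$, the condition holds for large $n$. Thus (7) is exact. ■

Formulation (7) is a mismatch formulation among groups of constant size, and it works however the groups are chosen. The next section shows that single agents cannot do the same.

## V. Limits of consensus and mismatch variables

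In this section we bound the size of (2) from below, allowing approximation error. The argument also applies to algorithms that do not come from a convex reformulation, which we model through their steady states.

A *monotone averaging scheme with $q$ signals* gives each agent a set-valued map $R_i$ on $\mathbb R^d\times\mathbb R^q$, independent of the costs. The map is monotone, meaning that $\langle u-u',w-w'\rangle\ge0$ whenever $w\in R_i(u)$ and $w'\in R_i(u')$. For every choice of costs $f_i(x_i)=\frac12\|x_i-\theta_i\|^2$, we require the optimizer $x$ of (1) to satisfy

$$
\big(-\nabla f_i(x_i),\sigma_i\big)\in R_i(x_i,\zeta)\ \ \forall i,\qquad\sum_{i=1}^n\sigma_i=0, \tag{8}
$$

for some $\zeta,\sigma_1,\dots,\sigma_n\in\mathbb R^q$. Here $\zeta$ is the value on which the agents agree, and the $\sigma_i$ are the terms supplied by the Laplacian coupling. For example, the equilibria of primal-dual dynamics for the constraint-mismatch reformulation have this form with $q=m$. There $R_i(x_i,\zeta)$ is $(A_i^\top\zeta,\ b/n-A_ix_i)$ plus the normal cone of $X_i\times\mathbb R^m_{\ge0}$.

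**Proposition 5.1:** *(Lower bounds):* Consider the instance (4). Let $\delta=1/\lceil17n/\rho\rceil$, and let $r\in[n]$ satisfy

$$
8rQ\log\frac{150n}{r\delta}\le\delta^2n. \tag{9}
$$

With probability at least $1-n^2e^{-n/128}-e^{-\delta^2n^2/4}$, both of the following hold.

(i) Every consensus–mismatch formulation that represents a set $\mathcal F'$ with

$$
\{x\in X^n:Ax\le\tfrac n8\mathbf 1\}\subset\mathcal F'\subset\{x:Ax\le(n-\tfrac\rho2)\mathbf 1\} \tag{10}
$$

has $\max\{p,q\}\ge r$. In particular, this holds for every exact one.

(ii) Every monotone averaging scheme has at least $r$ signals.

*Proof:* Assume (5) and the conclusion of Lemma A.3, which hold together with the stated probability. Define test points $x^j=-[A]_j^\top$ for $j\in[n]$. They lie in $X^n$ because $Q$ is even, and $Ax^j\le\frac n8\mathbf 1$ by (5). Note also that

$$
(1-8\delta)n>n-\rho/2. \tag{11}
$$

(i) Suppose $p,q<r$. Each $x^j$ lies in $\mathcal F'$, so it has witnesses $z^j,s_0^j,\dots,s_n^j$ in (2). Fix a row $k$. Consider the linear program in $z$ and $\lambda_{ij}\ge0$, for $0\le i\le n$ and $j\in[n]$:

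$$
\begin{aligned}
\text{maximize}\quad&\sum_{i\ge1}\sum_j\lambda_{ij}\langle a_{ki},x_i^j\rangle\\
\text{subject to}\quad&\sum_j\lambda_{ij}=1,\quad\sum_j\lambda_{ij}z^j=z\ \ \forall i,\qquad\sum_{i,j}\lambda_{ij}s_i^j=0.
\end{aligned}
$$

It is feasible, as one sees by taking $\lambda_{i1}=1$ for all $i$. By convexity of the $K_i$, every feasible solution gives a point of $\mathcal F'$ with components $\sum_j\lambda_{ij}x_i^j$. The optimal value is therefore at most $n-\rho/2$.

By linear programming duality, there are $\eta_i^k\in\mathbb R$, $\mu_i^k\in\mathbb R^p$ and $\nu^k\in\mathbb R^q$, with $\sum_{i\ge0}\mu_i^k=0$ and $\sum_{i\ge0}\eta_i^k\le n-\rho/2$, such that

$$
T_i(j,k):=\eta_i^k+\langle\mu_i^k,z^j\rangle+\langle\nu^k,s_i^j\rangle
$$

satisfies $T_0(j,k)\ge0$ and $T_i(j,k)\ge\langle a_{ki},x_i^j\rangle$ for $i\ge1$. The last two terms cancel when summed over $i\ge0$. Hence $\sum_{i\ge1}T_i(j,k)\le n-\rho/2$ for all $j,k$.

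Let $\mathcal Z\subset\mathbb R^n$ be spanned by $\mathbf 1$ and the coordinates of $j\mapsto z^j$. Let $\mathcal N$ be spanned by $\mathbf 1$ and the coordinates of $k\mapsto\nu^k$. Both have dimension at most $r$. By Lemma A.4, the average of $\sum_{i\ge1}T_i(j,k)$ over $(j,k)$ is at least $(1-8\delta)n$. This contradicts (11).

(ii) Suppose $q<r$. For $\theta=x^j$, the optimizer is $x^j$ and all gradients vanish. Let $\zeta^j,\sigma_i^j$ be witnesses in (8).

Next, the point $\hat x^k=(1-\rho/n)[A]_k^\top$ is feasible by (5), and constraint $k$ is active there. It is thus the optimizer for $\theta=\hat x^k+[A]_k^\top$, with $-\nabla f_i(\hat x_i^k)=a_{ki}$. Let $\hat\zeta^k,\hat\sigma_i^k$ be its witnesses. Monotonicity of $R_i$ gives

$$
T_i(j,k):=\langle a_{ki},\hat x_i^k\rangle+\langle\hat\zeta^k-\zeta^j,\hat\sigma_i^k-\sigma_i^j\rangle\ge\langle a_{ki},x_i^j\rangle,
$$

and $\sum_iT_i(j,k)=n-\rho$. Apply Lemma A.4 with $\mathcal Z$ spanned by $\mathbf 1$ and the coordinates of $j\mapsto\zeta^j$, and $\mathcal N$ spanned by $\mathbf 1$ and the coordinates of $k\mapsto\hat\zeta^k$. We get $n-\rho\ge(1-8\delta)n$, again contradicting (11). ■

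We can now prove the main result.

**Theorem 5.2:** *(Consensus and mismatch variables do not suffice):*

(i) Let $\tau\in(0,1)$. For all sufficiently large $n$, there is an instance of (1) with $m=n$, $d=2$ and polygons $X_i$ that has an exact local formulation of width at most $C\tau^{-4}$ on every connected graph. Every exact consensus–mismatch formulation of this instance has $p+q\ge n^{1-\tau}$.

(ii) There is an absolute constant $c_0>0$ such that, for all sufficiently large $n$, some $A\in\{-1,1\}^{n\times n}$ has the following properties. The set

$$
\{x\in[-1,1]^n:Ax\le\tfrac78n\mathbf 1\}
$$

has an exact local formulation of width at most $C\log^4n$ on every connected graph. Every consensus–mismatch formulation of it has $p+q\ge c_0n$. This lower bound also holds for every set lying between those obtained by replacing $\frac78$ with $\frac18$ and with $\frac{15}{16}$.

In both cases, the same lower bound holds for the number of signals of a monotone averaging scheme.

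*Proof:* (i) Take $\alpha=\tau/20$, with $Q$ and $\rho$ as in Proposition 4.2. That proposition gives the upper bound with probability tending to one. In Proposition 5.1 we have $\delta\ge n^{-9\alpha}/18$, so the right-hand side of (9) is at least $n^{1-18\alpha}/324$. For $r=\lceil n^{1-\tau}\rceil$, the left-hand side is $O(n^{1-19\alpha}\log n)$. Thus (9) holds for large $n$. Since $\delta n\to\infty$, the lower bounds also hold with probability tending to one.

(ii) Take $Q=2$ and $\rho=n/8$. By (6), $\mathcal F=\mathcal F_{1,1/8}$ with probability tending to one, and Theorem 4.1 gives the upper bound. Here $\delta=1/136$. Since $c\log(1/c)\to0$ as $c\to0$, condition (9) holds for $r=\lceil c_0n\rceil$ when $c_0$ is small and $n$ is large. Proposition 5.1 completes the proof. ■

**Remark 5.3:** *(The role of convexity):* By (6) and compactness, $X^n$ is covered by finitely many product sets, on each of which all but at most one of the constraints hold automatically. If the sets in (2) could be nonconvex, one consensus variable could name such a product set and one mismatch variable could enforce the remaining constraint. The lower bound is thus the cost of asking for convexity and for communication through sums at the same time. Either requirement alone can be met with few variables. •

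## VI. Conclusions

We have shown that a system of linear inequalities can have an exact convex reformulation of constant width on every connected graph and still require almost $n$ consensus and mismatch variables. The obstruction persists under approximation and extends to monotone averaging schemes. It is overcome by letting agents pool their decisions in groups. The same idea gives, for general normalized inequalities, formulations whose width is governed by the number of nearly active constraints.

Several questions remain open. We do not know whether a constant-width separation holds with scalar agents, or how to construct the instances explicitly. It would also be useful to find the best dependence on $\varepsilon$ and $n$ in Theorem 4.1, and to study the convergence rate of distributed solvers on the new formulations.

## Appendix

The first two lemmas support Section IV. Lemma A.1 is a standard consequence of (F1).

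**Lemma A.1:**

(i) For normalized data, a nonempty $B\subset[n]$ and $\delta\in(0,1]$, there is a subspace $V_B\subset\mathbb R^m$ of dimension at most $C\delta^{-2}\log 2m$ such that every $A_Bx_B$ with $x_i\in X_i$ is within sup-distance $\delta|B|$ of $V_B$.

(ii) For $\kappa\ge1$, there is a subspace $W_0\subset\mathbb R^m$ of dimension at most $C\kappa\log 2m$ with the following property. For every $I\subset[m]$ with $|I|\le\kappa$ and every $u\in\mathbb R^I$, some $w\in W_0$ equals $u$ on $I$ and satisfies $|w(k)|\le\frac12\|u\|_\infty$ for $k\notin I$.

*Proof:* (i) Apply (F1) to $A_B$ with $R=\sqrt{|B|}$ and $\theta=\delta$. By duality, the sup-distance from $A_Bx_B$ to $V_B$ is the maximum of $\lambda^\top A_Bx_B$ over $\lambda\perp V_B$ with $\|\lambda\|_1\le1$. This is at most $\delta\sqrt{|B|}\,\|x_B\|\le\delta|B|$.

(ii) Apply (F1) to the identity matrix with $\theta=1/(3\sqrt\kappa)$. For $\lambda\perp W_0$ we get $\|\lambda_I\|_1\le\sqrt\kappa\|\lambda\|\le\frac13\|\lambda\|_1$, and so $\|\lambda_I\|_1\le\frac12\|\lambda_{I^c}\|_1$. Hence $\lambda_{I^c}\mapsto-\langle u,\lambda_I\rangle$ is a well-defined linear functional on $\{\lambda_{I^c}:\lambda\perp W_0\}$, of norm at most $\frac12\|u\|_\infty$ with respect to $\|\cdot\|_1$. By the Hahn–Banach theorem it is represented by some $u'\in\mathbb R^{I^c}$ with $\|u'\|_\infty\le\frac12\|u\|_\infty$. The vector $w=(u,u')$ is orthogonal to $W_0^\perp$, so it lies in $W_0$. ■

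**Lemma A.2:** Fix an integer $t\ge1$ and $\alpha\in(0,1]$. For all large $n$, there are a subspace $V\subset\mathbb R^n$ of dimension at most $Ct^3/\alpha$ and a number $\Delta\in[c\,n^{-2\alpha},1]$, where $c=c(t,\alpha)>0$, with the following property. For every $I\subset[n]$ with $|I|\le t$, some $N_I\in V$ vanishes on $I$ and takes values in $[\Delta,1]$ outside $I$.

*Proof:* Let $D=\lceil t/\alpha\rceil$ and $J=tD$. Choose a prime $P$ with $n^{\alpha/t}\le P\le4n^{\alpha/t}$. For large $n$ we have $J\le P$. Since $P^D\ge n$, we can assign distinct polynomials $h_1,\dots,h_n$ over $\mathbb F_P$, of degree less than $D$, to the indices. Regard their values as integers in $\{0,\dots,P-1\}$.

Let $V$ be spanned by the real vectors $k\mapsto h_k(j)^a$ for $0\le j<J$ and $0\le a\le2t$. Then $\dim V\le J(2t+1)$, and $V$ contains

$$
N_I(k)=\frac1J\sum_{j=0}^{J-1}\ \prod_{l\in I}\Big(\frac{h_k(j)-h_l(j)}P\Big)^2.
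$$

This vector vanishes on $I$ and takes values in $[0,1]$. If $k\notin I$, then $h_k$ agrees with some $h_l$, $l\in I$, at no more than $t(D-1)<J$ points. At least one product is therefore nonzero, and $N_I(k)\ge\Delta:=1/(JP^{2t})$. ■

The last two lemmas support Section V. The first says that, after a small randomized change of the labels, no function in a given low-dimensional space can distinguish the label classes by its sum.

**Lemma A.3:** Let the labels $\ell_{ki}$ be as in (4), let $1/\delta$ be a positive integer, and let $r\in[n]$ satisfy (9). With probability at least $1-e^{-\delta^2n^2/4}$, the following holds simultaneously for all subspaces $\mathcal N\subset\mathbb R^n$ of dimension at most $r$. There are numbers $\beta_{iu}(k)\ge0$, for $i,k\in[n]$ and $u\in\mathbb Z_Q$, such that

$$
\sum_u\beta_{iu}(k)=1,\qquad\sum_k\beta_{iu}(k)f(k)=\frac1Q\sum_kf(k)\quad\forall f\in\mathcal N, \tag{A.1}
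$$

and

$$
\sum_{i,k}\beta_{i,\ell_{ki}}(k)\ge(1-2\delta)n^2. \tag{A.2}
$$

*Proof:* Maximize the left-hand side of (A.2) over $\beta\ge0$ satisfying (A.1). The choice $\beta\equiv1/Q$ is feasible. By linear programming duality, the maximum equals

$$
\min_{f_{iu}\in\mathcal N}\ \sum_{i,k}\Big[\max_u\big(\mathbb 1\{u=\ell_{ki}\}+f_{iu}(k)\big)-\frac1Q\sum_uf_{iu}(k)\Big]. \tag{A.3}
$$

Subtracting from each $f_{iu}$ its average over $u$ leaves the objective unchanged. We may thus assume $\sum_uf_{iu}=0$ for every $i$.

For each such $f$ we define a rounded array $\tilde f$. If $\max_uf_{iu}(k)\ge1$, set $\tilde f_{iu}(k)=0$ for all $u$. Otherwise let $\tilde f_{iu}(k)$ be the smallest multiple of $\delta$ that is at least $\max\{f_{iu}(k),-1\}$. In both cases $|\tilde f_{iu}(k)|\le1$ and $\sum_u\tilde f_{iu}(k)\ge0$. Moreover,

$$
\max_u\big(\mathbb 1\{u=\ell_{ki}\}+f_{iu}(k)\big)\ge1+\tilde f_{i,\ell_{ki}}(k)-\delta. \tag{A.4}
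$$

In the first case this holds because the left-hand side is at least one. In the second it holds because the left-hand side is at least $1+f_{i,\ell_{ki}}(k)$ and also at least $\max_uf_{iu}(k)\ge0$.

We count the arrays $\tilde f$ that can arise from all subspaces together. Write $f_{iu}(k)=\langle y_k,w_{iu}\rangle$ with $y_k,w_{iu}\in\mathbb R^r$. The array is determined by the signs of $f_{iu}(k)-j\delta$ for integers $|j|\le1/\delta$. These are at most $3n^2Q/\delta$ quadratic polynomials in at most $2rnQ$ variables. Pad both lists to these sizes. By (F2) and (9), the number of arrays is at most

$$
\Big(\frac{150n}{r\delta}\Big)^{2rnQ}\le e^{\delta^2n^2/4}.
$$

This collection of arrays does not depend on the labels.

For a fixed array, the $n^2$ variables $\tilde f_{i,\ell_{ki}}(k)$ are independent, lie in $[-1,1]$, and have nonnegative means. By (F3), their sum is below $-\delta n^2$ with probability at most $e^{-\delta^2n^2/2}$. By the union bound, with the stated probability this happens for no array. Then (A.4) shows that (A.3) is at least $(1-2\delta)n^2$ for every $\mathcal N$. ■

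The next result uses the previous one twice.

**Lemma A.4:** Assume the conclusion of Lemma A.3. Let $\mathcal Z,\mathcal N\subset\mathbb R^n$ be subspaces of dimension at most $r$ that contain $\mathbf 1$. For each $i\in[n]$, let $T_i(j,k)$ be a finite sum of products $\varphi(j)\psi(k)$, in each of which $\varphi\in\mathcal Z$ or $\psi\in\mathcal N$. If $T_i(j,k)\ge-\langle a_{ki},a_{ji}\rangle$ for all $i,j,k$, then

$$
\frac1{n^2}\sum_{j,k}\sum_{i=1}^nT_i(j,k)\ge(1-8\delta)n.
$$

*Proof:* Let $\beta$ and $\beta'$ be given by Lemma A.3 for $\mathcal N$ and $\mathcal Z$, respectively. For each $i$ define

$$
\pi_i(u,j,k)=\frac Q{n^2}\,\beta'_{i,u+Q/2}(j)\,\beta_{iu}(k)\ge0.
$$

If $\varphi\in\mathcal Z$, summing first over $j$ and then over $u$, and using (A.1), gives

$$
\sum_{u,j,k}\pi_i(u,j,k)\varphi(j)\psi(k)=\frac1{n^2}\sum_{j,k}\varphi(j)\psi(k).
$$

The same identity holds if $\psi\in\mathcal N$, by summing first over $k$. Hence $\pi_i$ is a probability distribution, and the expectation of $T_i$ under $\pi_i$ equals its uniform average over $(j,k)$.

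Since both spaces contain $\mathbf 1$, the marginal of $(u,k)$ under $\pi_i$ is $\beta_{iu}(k)/n$ and the marginal of $(u,j)$ is $\beta'_{i,u+Q/2}(j)/n$. Let $\epsilon_i$ be the probability under $\pi_i$ that $\ell_{ki}\ne u$ or $\ell_{ji}\ne u+Q/2$. By (A.2) for $\beta$ and $\beta'$, we have $\sum_i\epsilon_i\le4\delta n$.

Outside this event $a_{ji}=-a_{ki}$, so $T_i(j,k)\ge1$. In all cases $T_i(j,k)\ge-1$. The average of $T_i$ is therefore at least $1-2\epsilon_i$, and summing over $i$ gives the result. ■
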